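# Zonal function networks with rough activation coefficients: sharp rates of linear approximation on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be an activation function on the sphere $\mathbb S^q$ with $|\hat\phi(\ell)|\sim(\ell+1)^{-\beta}$. Mhaskar constructed linear network operators of optimal order when the sequence $(\ell+1)^\beta\hat\phi(\ell)$ and its reciprocal have smoothness greater than $q$. We allow any smoothness $s\ge0$, assuming $\beta>\max(q/p',q/2-s)$. On the $L^p$ Sobolev class of order $0<\gamma<\beta$, the rate $N^{-\gamma/q}$ is attainable with $N$ prescribed centers for all such $\phi$ if and only if $p=2$ or $s>q|1/2-1/p|$. If $\delta=q|1/2-1/p|-s$ is positive, the best rate that can be guaranteed is exactly $N^{-\beta\gamma/(q(\beta+\delta))}$, and a stable linear operator attains it. For $p>2$ its centers are the nodes of a positive quadrature formula adapted to $\phi$, whose existence we prove by partial coloring. We also find the optimal exponent for linear operators when smoothness and error are measured in different norms. The lower bounds concern the worst activation function in each class.

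*Keywords:* Zonal function networks; Spherical basis functions; Quadrature formulas; Multipliers; Discrepancy

## 1. Introduction

Two questions are studied together in this paper. One is how much must be known about the coefficients of an activation function, beyond their size, for a network on the sphere to achieve a given rate without training. The other is how to choose a quadrature formula when the kernel to be integrated is not localized. Sections 1.1 and 1.2 review these questions, and Section 1.3 summarizes our answers. Throughout, $q\ge1$ is an integer, $\mathbb S^q$ is the unit sphere of $\mathbb R^{q+1}$, and $\mu$ is its surface measure, normalized to have mass one.

### 1.1. Zonal function networks

A zonal function (ZF) network is a finite linear combination of the functions $x\mapsto\phi(x\cdot\xi)$, with centers $\xi\in\mathbb S^q$. Mhaskar, Narcowich and Ward [13] obtained optimal rates on Sobolev classes when the Legendre coefficients $\hat\phi(\ell)$ decay exponentially. Polynomial decay is the subject of the main theorem of Mhaskar [9, Theorem 3.1]. It gives a linear operator, with $N$ centers independent of the target, that approximates functions with $\gamma$ derivatives in $L^r$ with $L^p$ error

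$$O\big(N^{-(\gamma-a)/q}\big),\qquad a=(q/r-q/p)_+<\gamma\le\beta,\quad \beta>q/p'. \tag{1.1}$$

The hypothesis is that $b(\ell)=(\ell+1)^\beta\hat\phi(\ell)$ and $1/b(\ell)$ satisfy difference estimates up to an integer order greater than $q$.

Later $L^p$ results also use more than the size of the coefficients. The extension to manifolds in [10] requires more derivatives of $b$ than the dimension. Hangelbroek [3] treats polyharmonic kernels. Mhaskar, Narcowich, Prestin and Ward [12] treat the case when $b-1$ is the coefficient sequence of an $L^1$ function, a hypothesis of a different kind from ours. Activations of ReLU type are studied through their particular structure in [7,11].

If only $\hat\phi(\ell)\sim(\ell+1)^{-\beta}$ is assumed, as is customary for spherical basis functions, the optimal results known to us belong to the $L^2$ theory; see [15], and [21] for Euclidean domains. Hou and Li [6] recently showed on the torus that oscillating perturbations of the spectrum can destroy the optimal bias of kernel ridge regression on Hölder classes. That result concerns one particular method, whereas we ask about the best one.

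### 1.2. Quadrature formulas

The networks in [9] discretize an integral representation by a quadrature formula that is exact for polynomials of high degree and satisfies Marcinkiewicz–Zygmund (M–Z) inequalities [14]. These properties suffice there because the high frequency parts of $\phi(x\cdot y)$ are concentrated near $x=y$. For rough coefficients this concentration is lost, and we replace it by cancellation in the quadrature sum.

Matoušek [8] and Siegel [18] produced such cancellation for zonoids and ReLU networks by repeatedly thinning a measure through partial colorings. Their nodes depend on the target. We borrow their thinning scheme, but a linear operator needs one formula that serves all targets at once. This leads to a discrepancy problem with values in a Hilbert space.

### 1.3. Objectives of the present paper

Suppose that $b$ and $1/b$ have smoothness $s\ge0$, where $s=0$ means boundedness only, and that $\beta>\max(q/p',q/2-s)$.

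Our first objective is the weakest smoothness under which (1.1) can be guaranteed. For $r=p\ne2$ and $\gamma<\beta$, it is $s>q|1/2-1/p|$. Its sufficiency is suggested by multiplier theorems of Hörmander type [1,5]. We prove that it is also necessary, however the centers are prescribed and however the network coefficients are computed.

Our second objective is the best rate below this threshold, for all $r$ and $p$. For example, let $\beta>q$, and assume nothing but $|\hat\phi(\ell)|\sim(\ell+1)^{-\beta}$. For $r=p=\infty$ and $0<\gamma<\beta+q/2$ we obtain the error

$$O\big(N^{-\alpha/q}\big),\qquad \alpha=\frac{\beta\gamma}{\beta+q/2},$$

and show that no better order holds for all such $\phi$ with prescribed centers. Passing from $L^2$ to the uniform norm by Sobolev embedding gives only the smaller exponent $\gamma-q/2$.

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4.

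## 2. Notations and background

The geodesic distance is $d(x,y)$, and $\lambda=(q-1)/2$. For a signed measure $\nu$, the norm of $L^p(|\nu|)$ is $\|\cdot\|_{\nu,p}$. We omit $\nu$ when $\nu=\mu$, and write $\langle f,g\rangle=\int fg\,d\mu$. The space $X^p$ is $L^p$ for $p<\infty$ and $C(\mathbb S^q)$ for $p=\infty$. As usual, $1/p+1/p'=1$ and $x_+=\max(x,0)$.

Positive constants $c,c_1,\dots$ depend only on the fixed parameters, and may change at each occurrence. We write $A\sim B$ if $c_1A\le B\le c_2A$. **The letters $i,j,k,m,n,M$ denote powers of two, $1,2,4,\dots$, and sums over them run through powers of two only.**

### 2.1. Spherical polynomials and smoothness classes

Let $\Pi_t$ be the space of spherical polynomials of degree at most $t$, and let $Z_\ell(x\cdot y)$ be the reproducing kernel of the spherical harmonics of degree $\ell$. For a function $K$ on $[-1,1]$, put $K^z(y)=K(y\cdot z)$ and $\|K\|_p=\|K^z\|_p$. We have [19, Sections 4.7 and 7.33]

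$$\|Z_\ell\|_2^2=\|Z_\ell\|_\infty=Z_\ell(1)\sim(\ell+1)^{2\lambda},\qquad |Z_\ell(\cos\theta)|\sin^\lambda\theta\le c(\ell+1)^\lambda. \tag{2.1}$$

The operator $T_b$ with *symbol* $b$ multiplies harmonics of degree $\ell$ by $b(\ell)$. Its kernel is $\sum b(\ell)Z_\ell$. The coefficients of $\phi$ are normalized so that $\phi$ is the kernel of $T_{\hat\phi}$. The operators $D_\phi$ and $\partial_\gamma$ have symbols $1/\hat\phi(\ell)$ and $(\ell+1)^\gamma$, and $H_{\gamma,r}=\{f\in X^r:\partial_\gamma f\in X^r\}$.

For $s>0$, let $C^s$ consist of the functions on $\mathbb R$ with bounded derivatives of orders $0,\dots,\lceil s\rceil-1$, the last being Hölder continuous of order $s+1-\lceil s\rceil$. Let $C^0$ consist of the bounded functions.

**Definition 2.1.** A sequence $b$ belongs to $\mathcal B_s$ if $b(\ell)=F(\log(\ell+1))$ for some $F\in C^s$. We write $\phi\in\mathcal A(\beta,s)$ if $(\ell+1)^\beta\hat\phi(\ell)$ and its reciprocal both belong to $\mathcal B_s$. Constants may depend on a bound for the two $C^s$ norms involved.

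Thus $\phi\in\mathcal A(\beta,0)$ means just that $|\hat\phi(\ell)|\sim(\ell+1)^{-\beta}$.

For an integer $s\geq1$, the condition used in [9],

$$|\Delta^v b(\ell)|\le c(\ell+1)^{-v},\qquad v=0,\dots,s,$$

implies $b\in\mathcal B_s$. Indeed, let $\pi_\ell$ be the polynomial of degree at most $s$ that interpolates $b$ at $\ell,\dots,\ell+s$. By Newton's formula, $\pi_\ell^{(v)}(t)=O((\ell+1)^{-v})$ for $|t-\ell|\le1$, and $\pi_{\ell+1}(t)-\pi_\ell(t)=\Delta^{s+1}b(\ell)\binom{t-\ell-1}{s}$. Take a smooth partition of unity $\{\varphi(t-\ell)\}$ with $\varphi$ supported in $[-3/4,3/4]$. Then $G(t)=\sum_{\ell\ge0}\varphi(t-\ell)\pi_\ell(t)$ interpolates $b$, and $|G^{(v)}(t)|\le c(1+t)^{-v}$ for $t>-1$, $v\le s$. We may take $F(u)=G(e^u-1)$.

### 2.2. Polynomial summability operators

Fix a nonincreasing $C^\infty$ function $h$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$. Let $\sigma_k$ have symbol $h(\ell/k)$ and kernel $\Phi_k$. Put $\tau_1=\sigma_1$ and $\tau_k=\sigma_k-\sigma_{k/2}$ for $k\ge2$, and define

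$$\sigma_k(\nu;f)(x)=\int\Phi_k(x\cdot y)f(y)\,d\nu(y).$$

A measure $\nu$ is *$m$-regular* if $|\nu|$ gives mass at most $cm^{-q}$ to each cap of radius $1/m$. It is a *quadrature measure of order $2m$* if $\int P\,d\nu=\int P\,d\mu$ for $P\in\Pi_{2m}$. If it has both properties, it is an *M–Z quadrature measure of order $2m$*. This agrees with the usual definition, by [9, Theorem 3.3].

**Proposition 2.1.** *Let $1\le r,p\le\infty$, $\gamma>0$ and $P\in\Pi_k$.*

(a) *We have $\|\Phi_k\|_p\le ck^{q/p'}$, the Bernstein inequality $\|\partial_\gamma P\|_p\le ck^\gamma\|P\|_p$, and the Nikolskii inequality $\|P\|_p\le ck^{(q/r-q/p)_+}\|P\|_r$. For $f\in H_{\gamma,r}$,*
$$\|f-\sigma_kf\|_r+\|\tau_kf\|_r\le ck^{-\gamma}\|\partial_\gamma f\|_r.$$

(b) *Positive quadrature measures of order $2m$ are $m$-regular, with a constant depending only on $q$. If $\nu$ is $m$-regular, then*
$$\|P\|_{\nu,p}\le c(1+k/m)^{q/p}\|P\|_p,\qquad \|\sigma_m(\nu;f)\|_p\le c\|f\|_{\nu,p}. \tag{2.2}$$

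(c) *There are finite sets $\Xi_k$ such that the measure $\omega_k$ with mass $k^{-q}$ at each point of $\Xi_k$ is $k$-regular, and $\|P\|_{\omega_k,p}\sim\|P\|_p$.*

(d) *Let $F$ be even and continuous, with $|F(t)|\le c(1+|t|)^{-2q}$ and Fourier transform supported in $[-\rho,\rho]$. Then $\sum F(\ell+\lambda)Z_\ell(x\cdot y)=0$ for $d(x,y)>\rho$.*

Part (a) is standard; see [9, Section 2]. For (b), apply [9, Theorem 3.3] to $\min(1,(m/k)^q)\nu$; the second estimate in (2.2) follows from the first by duality. Part (c) is the M–Z inequality of [14] for a maximal $c/k$-separated set. Part (d) is the finite propagation speed of the wave equation [2], since $\ell+\lambda$ are the eigenvalues of $(\lambda^2-\Delta_{\mathbb S^q})^{1/2}$.

## 3. Main results

Let $1\le r,p\le\infty$ and $s\ge0$. Our standing assumption is

$$\beta>\beta_0:=\max(q/p',\,q/2-s). \tag{3.1}$$

We will see that it ensures $\phi^z\in X^p$ for $\phi\in\mathcal A(\beta,s)$. Write $\kappa_u=q|1/2-1/u|$, and let $\kappa$ be the minimum of $\kappa_u$ over the closed interval with endpoints $r$ and $p$. Put

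$$a=\Big(\frac qr-\frac qp\Big)_+,\qquad \delta=(\kappa-s)_+,\qquad \alpha=\beta\min\Big(1,\frac{\gamma-a}{\beta+\delta}\Big).$$

Following [9], we associate with a polynomial $P$ the function

$$G_\nu P(x)=\int\phi(x\cdot y)\,D_\phi P(y)\,d\nu(y).$$

If $\nu$ has $N$ nodes, this is a ZF network with $N$ centers.

**Theorem 3.1.** *Assume (3.1), and assume that $s\ne\kappa$ or $\kappa=0$. Let $\phi\in\mathcal A(\beta,s)$. Given $m$, let $n$ be the largest power of two with $n^{\beta+\delta}\le m^\beta$. There is a positive quadrature measure $\nu$ of order $2m$, with at most $cm^q$ nodes, such that the following holds for every M–Z quadrature measure $\mu_n$ of order $2n$ and the linear operator $\mathcal Zf=G_\nu\sigma_n(\mu_n;f)$.*

(a) *Let $\gamma>a$ and $\gamma\ne a+\beta+\delta$. Suppose that $\gamma>q/r$, or that $\|g\|_{\mu_n,r}\le c\|g\|_r$ for all $g\in X^r$, as when $\mu_n=\mu$. Then*
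$$\|f-\mathcal Zf\|_p\le cm^{-\alpha}\|\partial_\gamma f\|_r,\qquad f\in H_{\gamma,r}. \tag{3.2}$$

(b) *If $r=p$, then $\|\mathcal Zf\|_p\le c\|f\|_{\mu_n,p}$.*

(c) *If $p\le2$ or $s>\kappa_p$, then (a) and (b) hold for every M–Z quadrature measure $\nu$ of order $2m$. If $s>\kappa_p$, every such measure also satisfies*
$$\|P-G_\nu P\|_p\le cm^{-\beta}\|D_\phi P\|_p,\qquad P\in\Pi_m. \tag{3.3}$$

The measure $\nu$ does not depend on $f$ or $\gamma$. Outside the range of (c) it depends on $\phi$, and we prove its existence without giving a formula for it. In the excluded cases $s=\kappa>0$ and $\gamma=a+\beta+\delta$, a small decrease of $s$ or $\gamma$ gives every exponent less than $\alpha$.

If $s>\kappa_p$, then (3.1) reads $\beta>q/p'$, we have $n=m$, and (3.2) gives (1.1). The endpoint $\gamma=\beta$, $a=0$ of [9, Theorem 3.1] follows from (3.3), since the additional summability condition imposed there on $1/b$ gives $\|D_\phi P\|_p\le c\|\partial_\beta P\|_p$. Thus Mhaskar's theorem is included.

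To discuss optimality, let $\mathcal S(\mathcal C)$ be the span of $\{\phi^\xi:\xi\in\mathcal C\}$, and define

$$\mathcal E_N^{\rm lin}(\phi)=\inf_{\mathcal C,\mathcal L}\sup_f\|f-\mathcal Lf\|_p,$$
$$\mathcal E_N^{\rm pre}(\phi)=\inf_{\mathcal C}\sup_f\operatorname{dist}_p(f,\mathcal S(\mathcal C)),\qquad \mathcal E_N^{\rm free}(\phi)=\sup_f\inf_{\mathcal C}\operatorname{dist}_p(f,\mathcal S(\mathcal C)).$$

Here $\|\partial_\gamma f\|_r\le1$, the set $\mathcal C\subset\mathbb S^q$ has at most $N$ points, and $\mathcal L:H_{\gamma,r}\to\mathcal S(\mathcal C)$ is linear. Clearly $\mathcal E_N^{\rm free}\le\mathcal E_N^{\rm pre}\le\mathcal E_N^{\rm lin}$. Theorem 3.1 gives $\mathcal E_N^{\rm lin}\le cN^{-\alpha/q}$ outside the two excluded cases. The next theorem assumes no separation of the centers and no bound on the network coefficients.

**Theorem 3.2.** *Assume (3.1), and let $\gamma>a$.*

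(a) *For each $N\ge1$ there is $\phi\in\mathcal A(\beta,s)$, with positive coefficients and with the norms in Definition 2.1 bounded independently of $N$, such that*
$$\mathcal E_N^{\rm lin}(\phi)\ge cN^{-\alpha/q}.$$
*There is also a single such $\phi$ for which this holds for infinitely many $N$.*

(b) *If $r=p$, then (a) holds for $\mathcal E_N^{\rm pre}$. If $r=p<2$ and $s<\kappa_p$, it holds for $\mathcal E_N^{\rm free}$.*

(c) *If $r=p\ne2$ and $s=\kappa_p$, there is $\phi\in\mathcal A(\beta,s)$ with positive coefficients such that $\limsup_{N\to\infty}N^{\gamma/q}\mathcal E_N^{\rm pre}(\phi)=\infty$.*

The two theorems immediately identify the weakest smoothness hypothesis.

**Corollary 3.1.** *Assume (3.1), $r=p$ and $0<\gamma<\beta$. Then $\mathcal E_N^{\rm pre}(\phi)=O(N^{-\gamma/q})$ for every $\phi\in\mathcal A(\beta,s)$ if and only if $p=2$ or $s>q|1/2-1/p|$. The same is true of $\mathcal E_N^{\rm lin}$.*

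As in [9], approximation estimates yield estimates for weighted quadrature.

**Corollary 3.2.** *Let $\beta>q$ and $|\hat\phi(\ell)|\sim(\ell+1)^{-\beta}$. For each $m$ there is a positive quadrature measure $\nu$ of order $2m$, with at most $cm^q$ nodes, such that*
$$\Big|\int Fw\,d\mu-\int F\,\sigma_mw\,d\nu\Big|\le cm^{-\beta}\,|\vartheta|(\mathbb S^q)\,\|\partial_\zeta w\|_2$$
*whenever $\zeta>q/2$, $w\in H_{\zeta,2}$, and $F=\int\phi^x\,d\vartheta(x)$ for a finite signed measure $\vartheta$.*

Such an $F$ lies in $H_{\beta-q/2-\epsilon,2}$. From this information alone, [9, Theorem 3.2] gives the order $m^{-\beta+q/2+\epsilon}$.

## 4. Proofs

We first split rough operators according to the distance over which they act. For $i\le k$, say that $T=T_b$ is *of type $(k,i)$* if $|b(\ell)|\le c(1+\ell/k)^{-2q}$ and its kernel vanishes for $d(x,y)>4i/k$. We denote this continuous kernel by $T(x\cdot y)$, and write $T(g\eta)(x)=\int T(x\cdot y)g(y)\,d\eta(y)$ for a measure $\eta$. By (2.1), $\|T^x\|_2\le ck^{q/2}$ and $\|T^x\|_\infty\le ck^q$. Hölder's inequality then gives

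$$\|T^x\|_p\le ck^{q/p'}i^{(q/p-q/2)_+}. \tag{4.1}$$

**Lemma 4.1.** *If $b\in\mathcal B_s$ and $v\in\mathbb R$, then $\partial_vT_b\tau_k=k^v\sum_{i\le k}i^{-s}T_i$, with $T_i$ of type $(k,i)$. If $s=0$, only the term $i=k$ is present.*

**Proof.** The support condition is void for $i=k$, which settles the cases $s=0$ and $k=1$. Otherwise the symbol is $k^vF((\ell+\lambda)/k)$, where $F$ is even, supported in $1/4\le|t|\le1+\lambda$, and bounded in $C^s$ uniformly in $k$.

Let $\varphi$ be an even Schwartz function whose Fourier transform equals one near $0$ and is supported in $[-1,1]$. Put $F_i=F*(i\varphi(i\,\cdot))$. Taylor's formula, the vanishing moments of $\varphi$ and its rapid decay give
$$|F(t)-F_i(t)|\le ci^{-s}(1+|t|)^{-2q}.$$
Now write
$$F=F_1+\sum_{2\le i<k}(F_i-F_{i/2})+(F-F_{k/2}),$$
and apply Proposition 2.1(d), with $\rho=i/k$, to all terms but the last. $\square$

For $\phi\in\mathcal A(\beta,s)$, fix decompositions

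$$D_\phi\tau_k=k^\beta\sum_{i\le k}i^{-s}A_{k,i},\qquad T_{\hat\phi}\tau_M=M^{-\beta}\sum_{j\le M}j^{-s}B_{M,j}, \tag{4.2}$$

with operators of types $(k,i)$ and $(M,j)$. By (4.1), the kernel of $T_{\hat\phi}\tau_M$ has $L^p$ norm at most $cM^{\beta_0-\beta}\log(2M)$. Hence these kernels sum to $\phi$ in $X^p$. This also shows that, under (3.1), every coefficient sequence allowed by Definition 2.1 defines an activation function in $X^p$.

Let $J_k$ have symbol $(1+\ell/k)^{-q}$. By (2.1), $J_kf(y)=\langle f,e_k(y)\rangle$ for a continuous map $e_k:\mathbb S^q\to L^2$ with $\|e_k(y)\|_2\le ck^{q/2}$. Every $T$ of type $(k,i)$ factors as

$$T=J_kT'J_k,\qquad \|T'\|_{2\to2}\le c. \tag{4.3}$$

**Lemma 4.2.** *Let $\eta$ be $m$-regular, let $t=\max(1,k/m)$, and let $T$ be of type $(k,i)$. Then*

$$\|J_kf\|_{\eta,2}\le ct^{q/2}\|f\|_2,\qquad \|T^x\|_{\eta,2}\le c(tk)^{q/2}, \tag{4.4}$$

$$\|Tf\|_{\eta,2}\le ct^{q/2}k^{\kappa_p}\|f\|_p,\qquad 1\le p\le2, \tag{4.5}$$

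*and, for $1\le p\le\infty$,*

$$\|Tf\|_{\eta,p}\le ci^{\kappa_p}t^{q/p}\|f\|_p,\qquad \|T(g\eta)\|_p\le ci^{\kappa_p}t^{q/p'}\|g\|_{\eta,p}. \tag{4.6}$$

**Proof.** Split $f$ into the degrees $\ell\le k$ and $2^{v-1}k<\ell\le2^vk$, $v\ge1$. By (2.2), the contribution of the $v$th part to $\|J_kf\|_{\eta,2}$ is at most $c2^{-qv}(2^vt)^{q/2}\|f\|_2$. Summing gives the first estimate in (4.4). The second follows because $T^x=J_kT'e_k(x)$.

These two estimates give (4.5) for $p=2$ and $p=1$, and the Riesz–Thorin theorem gives the remaining values.

The first estimate in (4.6) holds for $p=2$ by (4.5), and for $p=\infty$ because $\|T^x\|_1\le ci^{q/2}$. For $p=1$ it follows from
$$\|T^x\|_{\eta,1}\le c(i/k+1/m)^{q/2}\|T^x\|_{\eta,2}\le ci^{q/2}t^q.$$
Interpolation on $[1,2]$ and $[2,\infty]$ completes its proof. The second estimate in (4.6) is the dual statement. $\square$

**Lemma 4.3.** *Let $2\le r\le p\le\infty$, and let $\omega$ be a finite positive measure. Suppose that $U:L^2(\mu)\to L^p(\omega)$ has a continuous kernel that vanishes for $d(x,z)>\rho$, where $0<\rho\le8$. Then $\|U\|_{r\to p}\le c\rho^{\kappa_r}\|U\|_{2\to p}$.*

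**Proof.** Cover the sphere by caps $C_v$ of radius $\rho$ whose doubles have bounded overlap. Let $f_v$ be $f$ times the indicator of the double of $C_v$. Then $Uf=Uf_v$ on $C_v$, and $\|f_v\|_2\le c\rho^{\kappa_r}\|f_v\|_r$. Take the $\ell^p$ norm in $v$, and bound it by the $\ell^r$ norm. $\square$

The next lemma provides the quadrature formula. It uses two results about the standard Gaussian measure $\Gamma$ on $\mathbb R^D$.

- *Royen's inequality* [17]: $\Gamma(\Omega_1\cap\Omega_2)\ge\Gamma(\Omega_1)\Gamma(\Omega_2)$ for closed, convex, symmetric sets.
- *The partial coloring theorem* of Gluskin and Giannopoulos, in the form due to Rothvoss [16, Section 4]: there is an absolute $\epsilon_0>0$ with the following property for all large $D$. If $\Omega$ is closed, convex and symmetric, $\Gamma(\Omega)\ge e^{-\epsilon_0D}$, and $V$ is a subspace of codimension at most $\epsilon_0D$, then $\Omega\cap V\cap[-1,1]^D$ contains a point with at least $\epsilon_0D$ coordinates equal to $\pm1$.

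**Lemma 4.4.** *Let $\{F_\iota\}$ be a countable family of continuous maps from $\mathbb S^q$ to a separable real Hilbert space. Suppose that*

$$\sum_\iota\|F_\iota(y)\|^2\le m^q,\qquad \int\|F_\iota\|^2\,d\nu'\le1 \tag{4.7}$$

*for all $y$, all $\iota$, and all positive quadrature measures $\nu'$ of order $2m$. Then some positive quadrature measure $\nu$ of order $2m$, with at most $cm^q$ nodes, satisfies*
$$\sup_\iota\Big\|\int F_\iota\,d(\nu-\mu)\Big\|\le cm^{-q/2}.$$

**Proof.** The probability measures with at most a given number of nodes form a weak-star compact set, and the required conditions are closed. We may therefore pass to finite subfamilies and to orthogonal projections of finite rank. Carathéodory's theorem then gives a finitely supported positive measure that integrates $\Pi_{2m}$ and all the $F_\iota$ exactly. We thin this measure repeatedly.

Suppose that the current measure $\nu'$ has $N'>c_0m^q$ nodes with weights $w_y$, where $c_0$ is large. Let $Y$ consist of the $D=\lceil N'/2\rceil$ nodes of smallest weight. The total mass is one, so $w_y\le1/D$ on $Y$. Define
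$$\Omega_\iota=\Big\{u\in\mathbb R^Y:\Big\|\sum_{y\in Y}u_yw_yF_\iota(y)\Big\|^2\le\frac2D\Big\},\qquad v_\iota=\int\|F_\iota\|^2\,d\nu'.$$
For Gaussian $u$, the squared norm above has mean $\sum_Yw_y^2\|F_\iota(y)\|^2\le v_\iota/D$. Since $v_\iota\le1$, Markov's inequality gives $\Gamma(\Omega_\iota)\ge1-v_\iota/2\ge e^{-v_\iota}$. By Royen's inequality and (4.7), the set $\Omega=\bigcap\Omega_\iota$ has $\Gamma(\Omega)\ge e^{-m^q}$.

Let $V$ consist of the $u$ with $\sum_Yu_yw_yP(y)=0$ for all $P\in\Pi_{2m}$. Its codimension is at most $cm^q$, so the partial coloring theorem applies if $c_0$ is large enough. After a change of sign if necessary, it gives $u\in\Omega\cap V\cap[-1,1]^Y$ with at least $\epsilon_0D/2$ coordinates equal to $-1$.

Replace $w_y$ by $(1+u_y)w_y$ on $Y$. The result is a positive quadrature measure of order $2m$ with at most $(1-\epsilon_0/4)N'$ nodes. The integral of each $F_\iota$ changes by at most $2/\sqrt{N'}$. Repeat until at most $c_0m^q$ nodes remain. The changes are dominated by a geometric series with sum $cm^{-q/2}$. $\square$

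For $i\le k$, write $[i]_k=1+\log_2\min(i,k/i)$. Then

$$\sum_{i\le k}[i]_k^{-2}\le c,\qquad \sum_{i\le k}i^v[i]_k\le c(v)\,k^{v_+}\quad(v\ne0). \tag{4.8}$$

**Proposition 4.1.** *Under the hypotheses of Theorem 3.1, there is a positive quadrature measure $\nu$ of order $2m$, with at most $cm^q$ nodes, such that*

$$\|\tau_kP-G_\nu\tau_kP\|_p\le cm^{-\beta}k^{\beta+\delta+a}[k]_{2n}\|P\|_r,\qquad k\le2n,\quad P\in\Pi_n. \tag{4.9}$$

*If $p\le2$ or $s>\kappa_p$, then (4.9) holds for every M–Z quadrature measure of order $2m$.*

**Proof.** *Reduction of the exponents.* Since $\tau_k\sigma_{2k}=\tau_k$, we may assume that $P\in\Pi_{2k}$ and use the Nikolskii inequality. If $s>\kappa_p$, then $\delta=0$, and it suffices to treat $r=p$. Suppose now that $s\le\kappa_p$.

If $r<\min(p,2)$, replace $r$ by $\min(p,2)$. If $r>p\ge2$, replace $r$ by $p$. Neither replacement changes $\kappa$.

If $r>p$ and $p<2$, it suffices to treat a pair $(u,u)$ with $p\le u\le\min(r,2)$. When $s\le\kappa$, take $u=\min(r,2)$, so that $\kappa_u=\kappa$. When $s>\kappa$, take $u$ with $\kappa_u$ slightly less than $s$. In both situations $\delta$ is unchanged and $q/u'=q/2-\kappa_u<\beta$, so the hypotheses persist.

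Only the three cases below remain. The third does not arise if the original parameters satisfy $p\le2$ or $s>\kappa_p$.

*The error operator.* Let $\nu$ be an M–Z quadrature measure of order $2m$. A positive one with at most $cm^q$ nodes exists by Carathéodory's theorem. The measure $\eta=\nu-\mu$ is $m$-regular and annihilates $\Pi_{2m}$. Since $G_\mu P=P$, (4.2) gives

$$G_\nu P-P=\sum_{M>m}M^{-\beta}\sum_{j\le M}j^{-s}B_{M,j}\big((D_\phi P)\eta\big),\qquad P\in\Pi_m. \tag{4.10}$$

Consequently,
$$G_\nu\tau_kP-\tau_kP=\sum_{M>m}(k/M)^\beta U^MP,$$
where
$$U^M=\sum_{i\le k}\sum_{j\le M}(ij)^{-s}U_{ij},\qquad U_{ij}f=B_{M,j}\big((A_{k,i}f)\eta\big).$$
Here $k\le2m\le M$, and the kernel of $U_{ij}$ vanishes beyond the distance $\rho=4i/k+4j/M$. Put $t=M/m$. By (3.1), it is enough to prove that

$$\|U^M\|_{r\to p}\le ct^{\beta_0}\log(2t)\,k^{a+\delta}[k]_{2n}. \tag{4.11}$$

*Case 1: $r=p$, and either $s>\kappa_p$ or $p=2$.* The two estimates in (4.6) give

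$$\|U_{ij}\|_{p\to p}\le c(ij)^{\kappa_p}t^{q/p'}. \tag{4.12}$$

If $s>\kappa_p$, the sum of $(ij)^{\kappa_p-s}$ is bounded. If $p=2$ and $s=0$, there is only one term. In both situations (4.11) follows.

*Case 2: $r=p<2$ and $s<\kappa=\kappa_p$.* By (4.5) and (4.6), $\|U_{ij}\|_{p\to2}\le ct^{q/2}k^\kappa$. Lemma 4.3, applied to the adjoint with both exponents equal to $p'$, yields

$$\|U_{ij}\|_{p\to p}\le ct^{q/2}(i+jk/M)^\kappa. \tag{4.13}$$

This proves (4.11) if $s=0$. If $s>0$, use (4.12), which holds for every $p$, when $j\le t$, and use (4.13) when $j>t$. We obtain
$$\|U^M\|_{p\to p}\le ct^{q/p'}(kt)^{\kappa-s}+ct^{q/2}\big(k^{\kappa-s}t^{-s}+k^\kappa M^{-s}\big)\le ct^{q/2-s}k^\delta.$$

*Case 3: $2\le r\le p$ and $p>2$.* Here $\kappa=\kappa_r$, and we choose $\nu$ by Lemma 4.4. For $k\le2n$, $M>m$, $j\le M$ and $x\in\Xi_M$, put $W=[k]_{2n}[j]_M\log_2(2M/m)$, and define the $L^2$-valued map
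$$F_{k,M,j,x}(y)=\frac{c_*\,m^{q/2}}{M^qk^{q/2}W}\,B_{M,j}(x\cdot y)\,e_k(y).$$
Applying (4.4) to $\omega_M$ and to a positive quadrature measure $\nu'$ of order $2m$, we find
$$\sum_{x\in\Xi_M}B_{M,j}(x\cdot y)^2\le cM^{2q},\qquad \int B_{M,j}(x\cdot y)^2\,d\nu'(y)\le cM^{2q}m^{-q}.$$
Also $\sum_{k,M,j}W^{-2}\le c$ by (4.8). Hence (4.7) holds for a small constant $c_*$. The resulting measure $\nu$ satisfies

$$\max_{x\in\Xi_M}\Big\|\int B_{M,j}(x\cdot y)\,e_k(y)\,d\eta(y)\Big\|_2\le ct^qk^{q/2}W. \tag{4.14}$$

By (4.3), $A_{k,i}f(y)=\langle\tilde f,e_k(y)\rangle$ with $\|\tilde f\|_2\le c\|f\|_2$. Therefore (4.14) implies
$$\|U_{ij}f\|_{\omega_M,\infty}\le ct^qk^{q/2}W\|f\|_2.$$

Next, factor $B_{M,j}$ as in (4.3). By (4.4), the map $J_M:L^2\to L^2(\omega_M)$ has bounded norm. By duality, $g\mapsto J_M(g\eta)$ has norm at most $ct^{q/2}$ from $L^2(|\eta|)$ to $L^2$. Since $\|A_{k,i}f\|_{\eta,2}\le c\|f\|_2$, it follows that
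$$\|U_{ij}f\|_{\omega_M,2}\le ct^{q/2}\|f\|_2.$$

Hölder's inequality combines the last two estimates into $\|U_{ij}f\|_{\omega_M,p}\le ct^{q/p'}k^{\kappa_p}W\|f\|_2$. As $\kappa_p=a+\kappa$, Lemma 4.3 gives
$$\|U_{ij}f\|_{\omega_M,p}\le ct^{q/p'}k^a(i+jk/M)^\kappa W\|f\|_r.$$

If $s>0$, then $s\ne\kappa$, and (4.8) shows that
$$\sum_{i,j}(ij)^{-s}(i+jk/M)^\kappa[j]_M\le ck^\delta+c(k/M)^\kappa M^\delta\le ck^\delta.$$
If $s=0$, the only term is $i=k$, $j=M$, and the same bound holds. Finally, $U^Mf\in\Pi_M$, so $\|U^Mf\|_p\le c\|U^Mf\|_{\omega_M,p}$. This proves (4.11). $\square$

**Proof of Theorem 3.1.** Take $\nu$ from Proposition 4.1, and put $P=\sigma_n(\mu_n;f)$. For (a), assume $\|\partial_\gamma f\|_r=1$.

We first estimate $f-P$ by a standard argument (cf. [20]). We have $\|f-\sigma_nf\|_{\mu_n,r}\le cn^{-\gamma}$. Under the second alternative in (a), this is immediate from Proposition 2.1(a). If $\gamma>q/r$, it follows from (2.2) by summing $(k/n)^{q/r}k^{-\gamma}$ over $k>n$.

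The exactness of $\mu_n$ gives $P=\sigma_n\sigma_nf+\sigma_n(\mu_n;f-\sigma_nf)$. Hence $\|f-P\|_r\le cn^{-\gamma}$, and the Nikolskii inequality yields
$$\|f-P\|_p\le\sum_{k>n}\|\tau_kf\|_p+\|\sigma_nf-P\|_p\le cn^{a-\gamma}.$$

For $4\le k\le2n$ we have $\tau_kP=\tau_k(P-\sigma_{k/4}P)$, and
$$\|P-\sigma_{k/4}P\|_r\le c\|P-f\|_r+\|f-\sigma_{k/4}f\|_r\le ck^{-\gamma}.$$
For $k<4$ we use $\|P\|_r\le c$. Since $P=\sum_{k\le2n}\tau_kP$, (4.9) gives
$$\|P-G_\nu P\|_p\le cm^{-\beta}\sum_{k\le2n}k^{\beta+\delta+a-\gamma}[k]_{2n}.$$
By (4.8) and $m^\beta\sim n^{\beta+\delta}$, the total error is at most $c\max(n^{a-\gamma},m^{-\beta})\sim m^{-\alpha}$. This proves (a).

If $r=p$, summing (4.9) directly gives $\|P-G_\nu P\|_p\le c\|P\|_p$, and (b) follows from (2.2).

The first assertion of (c) comes from the last assertion of Proposition 4.1. For (3.3), apply the second estimate in (4.6) to each term of (4.10), and use $\|D_\phi P\|_{\eta,p}\le c\|D_\phi P\|_p$. $\square$

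**Proof of Corollary 3.2.** Use Theorem 3.1 with $r=2$, $p=\infty$, $s=0$, $\mu_n=\mu$, $f=T_{\hat\phi}w$ and $\gamma=\beta+\zeta$. Then $\kappa=0$, $n=m$, $\alpha=\beta$ and $D_\phi\sigma_mf=\sigma_mw$. Integrate $f-\mathcal Zf$ against $\vartheta$. $\square$

We turn to the lower bounds. As in lower bounds for quadrature, such as [4], we test against functions that vanish at the nodes.

Let $0<\epsilon\le1/2$ and $|\mathcal C|\le\epsilon\dim\Pi_m$. Let $\{Y_v\}$ be an orthonormal basis of the polynomials in $\Pi_m$ that vanish on $\mathcal C$, and put $\chi=\sum Y_v^2/\dim\Pi_m$. By the addition formula,
$$\chi\in\Pi_{2m},\qquad 0\le\chi\le1,\qquad \chi|_{\mathcal C}=0,\qquad \int\chi\,d\mu\ge1-\epsilon.$$
Since $\langle\phi^\xi,D_\phi v\rangle=v(\xi)$ for every polynomial $v$, all polynomials $f,w$ satisfy

$$\langle D_\phi f,\chi w\rangle=\langle f-S,D_\phi(\chi w)\rangle,\qquad S\in\mathcal S(\mathcal C). \tag{4.15}$$

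**Lemma 4.5.** *Let $\mathcal C$ be as above, and suppose that $\|D_\phi v\|_{p'}\le B\|v\|_{p'}$ on $\Pi_{10m}$. For each $f\in\Pi_{4m}$ there is a rotation $R$ such that*
$$\operatorname{dist}_p(f\circ R,\mathcal S(\mathcal C))\ge cB^{-1}\|D_\phi f\|_p.$$

**Proof.** Applying $\sigma_{8m}$ to an almost norming function for $D_\phi f$, we obtain $w\in\Pi_{8m}$ with $\|w\|_{p'}\le c$ and $\langle D_\phi f,w\rangle\ge\|D_\phi f\|_p$. Use (4.15) with $f\circ R$ and $w\circ R$. The average of its left side over all rotations is $\langle D_\phi f,w\rangle\int\chi\,d\mu$. Its right side is at most $cB\|f\circ R-S\|_p$. $\square$

**Lemma 4.6.** (a) *For $n\ge2$ there are signs $\varepsilon_\ell$ such that $K=\sum_{n<\ell<2n}\varepsilon_\ell Z_\ell$ satisfies $\|K\|_1\ge cn^{q/2}$.*

(b) *Let $1\le u<2$, $s=\kappa_u$, and let $L\ge1$ be an integer. For every $n\ge4L2^L$ there is $\psi$ supported in $[1,2]$, with $|\psi|\le1$ and $\|\psi\|_{C^s}\le c$, such that*
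$$\Big\|\sum_\ell\psi(\ell/n)Z_\ell\Big\|_u\ge cL^{1/u-1/2}n^{q/u'}.$$
*The constants do not depend on $L$ or $n$.*

**Proof.** Suppose that $0\le S\le H$ on $[0,\pi]$ and $\int S^2\ge cH^2\rho$, where $0<\rho\le1$. Discarding intervals of length $c\rho/4$ at both ends shows that

$$\int_0^\pi S(\theta)^2\sin^w\theta\,d\theta\ge c_1H^2\rho^{1+w}\qquad(w\ge0\text{ fixed}). \tag{4.16}$$

(a) Apply (4.16) to $S=|Z_\ell(\cos\theta)|\sin^\lambda\theta$, with $H=c\ell^\lambda$, $\rho=1$ and $w=\lambda$. Since $S\ge S^2/H$, we get $\|Z_\ell\|_1\ge c\ell^\lambda$. For random signs, the inequalities of Khintchine and Minkowski give
$$\mathbb E\|K\|_1\ge c\Big(\sum_{n<\ell<2n}\|Z_\ell\|_1^2\Big)^{1/2}\ge cn^{q/2}.$$

(b) Divide $[1,2]$ into $L$ equal blocks, and divide the $v$th block into $2^v$ intervals $I$ of length $l_v=1/(L2^v)$. Let $\psi_I$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported inside $I$ and equal to one on its middle half. For all choices of signs,
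$$\psi=\sum_{v=1}^L\ \sum_{I\text{ in block }v}\pm\, l_v^s\psi_I$$
has the required support and bounds.

Let $K_I=\sum\psi_I(\ell/n)Z_\ell$, and put
$$S_v(\theta)=l_v^s\sin^\lambda\theta\,\Big(\sum_{I\text{ in block }v}K_I(\cos\theta)^2\Big)^{1/2}.$$
By (2.1),
$$S_v\le H_v:=cL^{-1/2}l_v^{s+1/2}n^{\lambda+1},\qquad \int_0^\pi S_v^2\,d\theta\sim\frac{H_v^2}{nl_v}.$$
The numbers $H_v$ form a geometric sequence. Treating $H_v\le\max_wS_w$ and $H_v>\max_wS_w$ separately, we obtain the pointwise bound $\sum_vH_v^{u-2}S_v^2\le c\max_vS_v^u$. Khintchine's inequality and (4.16) now give
$$\mathbb E\Big\|\sum_\ell\psi(\ell/n)Z_\ell\Big\|_u^u\ge c\int_0^\pi\max_vS_v^u\,\sin^{\lambda(2-u)}\theta\,d\theta\ge c\sum_{v=1}^LH_v^u(nl_v)^{-1-\lambda(2-u)}.$$
Because $su=q(1-u/2)$, each term of the last sum equals $cL^{-u/2}n^{q(u-1)}$. This proves (b). $\square$

**Lemma 4.7.** *Let $r,p\ge2$ or $r,p\le2$. If an operator $E$ has a kernel in $\Pi_k\otimes\Pi_k$, then its Hilbert–Schmidt norm satisfies $\|E\|_{HS}\le ck^{q/2-a}\|E\|_{r\to p}$.*

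**Proof.** Passing to the adjoint does not change $a$, so assume $r,p\ge2$. If $r\le p$, two applications of the Nikolskii inequality give
$$\|E(x,\cdot)\|_2\le ck^{q/2-q/r}\|E(x,\cdot)\|_{r'}\le ck^{q/2-q/r}\|E\|_{r\to\infty}\le ck^{q/2-a}\|E\|_{r\to p}.$$
If $r>p$, take random signs $\varepsilon_\xi$, $\xi\in\Xi_k$, and put $f=\sigma_{2k}(\omega_k;\varepsilon)$. Then $\|f\|_\infty\le c$ by (2.2), and $Ef(x)=k^{-q}\sum\varepsilon_\xi E(x,\xi)$. By Proposition 2.1(c),
$$k^{-q}\|E\|_{HS}^2\sim\mathbb E\|Ef\|_2^2\le c\|E\|_{r\to p}^2.\qquad\square$$

**Proof of Theorem 3.2.** The constant $\epsilon$ will be fixed in Step 5. For $n\ge2$, take $K$ from Lemma 4.6(a), and put $\Phi=\Phi_{4n}$ and $Q^z=\sigma_{4n}(\operatorname{sgn}K^z)$. Then

$$\|Q\|_\infty\le c,\qquad \langle Q^z,K^z\rangle=\|K\|_1\sim\|K\|_2\sim n^{q/2}. \tag{4.17}$$

*Step 1: a smooth activation.* Let $\hat\phi(\ell)=(\ell+1)^{-\beta}$, and let $m\ge2$ be minimal with $N\le\epsilon\dim\Pi_m$. Lemma 4.5 applies with $B=cm^\beta$. The choice $f=1$ gives $\mathcal E_N^{\rm free}\ge cm^{-\beta}$.

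If $r\le p$, take $f=\Phi_m^z$. Then $\|\partial_\gamma f\|_r\le cm^{\gamma+q/r'}$ and $\|\partial_\beta f\|_p\ge cm^{-q/p}\partial_\beta f(z)\ge cm^{\beta+q/p'}$.

If $r>p$, take $f=Q^z$ with $n=m$. Then $\|\partial_\gamma f\|_r\le cm^\gamma$ and $\|\partial_\beta f\|_\infty\le cm^\beta$, while (4.17) gives $\|\partial_\beta f\|_2\ge cm^\beta$. Hence $\|\partial_\beta f\|_p\ge\|\partial_\beta f\|_1\ge cm^\beta$.

In both cases $\mathcal E_N^{\rm pre}\ge cm^{a-\gamma}$. This proves (a) and (b) if $\delta=0$, if $\alpha=\beta$, or if $N$ is bounded.

*Step 2: rough activations.* Let $\psi_n$ be functions supported in $[1,2]$, with $|\psi_n|\le1$ and bounded $C^s$ norms. To each $n$ we will attach a number $m\ge n$. Define
$$\frac1{\hat\phi(\ell)}=(\ell+1)^\beta+\frac12\sum_{n\in\mathcal N}n^\beta\psi_n(\ell/n).$$
Here $\mathcal N$ is either a single large number or an infinite sequence of large numbers. In the second case, choose it so sparse that, for each $n\in\mathcal N$, the next element exceeds $10m$, and the preceding terms of the sum together have a kernel of $L^1$ norm at most $n^\beta$.

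We have $(\ell+1)^{-\beta}/\hat\phi(\ell)=F(\log(\ell+1))$, where
$$F(u)=1+\frac12\sum_{n\in\mathcal N}(ne^{-u})^\beta\psi_n\big((e^u-1)/n\big).$$
This function is at least $1/2$ and has bounded $C^s$ norm. Thus $\phi\in\mathcal A(\beta,s)$, with uniform bounds and positive coefficients.

Fix $n\in\mathcal N$. On $\Pi_{10m}$ we can write $D_\phi=D'+\Theta$, where $\Theta$ has symbol $\frac12n^\beta\psi_n(\ell/n)$ and $D'$ consists of $\partial_\beta$ and the preceding terms. Therefore

$$\|D'v\|_u\le ck^\beta\|v\|_u,\qquad v\in\Pi_k,\quad k\ge n,\quad 1\le u\le\infty. \tag{4.18}$$

If $\delta>0$, take $\psi_n(\ell/n)=n^{-s}\varepsilon_\ell$ for $n<\ell<2n$, interpolated by disjoint bumps of width $1/n$. Then $\Theta$ has kernel $\frac12n^{\beta-s}K$. Let $m$ be minimal with $m^\beta\ge n^{\beta+\delta}$.

For (a) and (b), it now suffices to prove the lower bound $cn^{a-\gamma}$ for $N\le\epsilon\dim\Pi_m$. Indeed, $n^{a-\gamma}\sim m^{-\alpha}$ when $\alpha<\beta$. For a given large $N$ we use $\mathcal N=\{n\}$ with the least admissible $n$, so that $m^q\sim N$. An infinite $\mathcal N$ gives one activation for infinitely many $N$.

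*Step 3: linear operators.* Since $\delta>0$, either $r,p>2$ or $r,p<2$. Put $(f_z,w_z)=(Q^z,\Phi^z)$ in the first case and $(f_z,w_z)=(\Phi^z,Q^z)$ in the second. In both cases,

$$\|f_z\|_r\|w_z\|_{p'}\le cn^{q/2-a-\kappa}. \tag{4.19}$$

Let $\mathcal L$ be a linear map into $\mathcal S(\mathcal C)$ with worst case error $\mathcal E<\infty$, and put $E=I-\mathcal L$. By the Bernstein inequality, $\|EP\|_p\le\mathcal E'\|P\|_r$ on $\Pi_{8n}$, where $\mathcal E'=cn^\gamma\mathcal E$. Integrating (4.15) gives

$$\int\langle D_\phi f_z,\chi w_z\rangle\,d\mu(z)=\int\langle Ef_z,D'(\chi w_z)\rangle\,d\mu(z)+\int\langle Ef_z,\Theta(\chi w_z)\rangle\,d\mu(z). \tag{4.20}$$

By rotation invariance, the left side equals $\langle D_\phi Q^z,\Phi^z\rangle\int\chi\,d\mu$. By (4.17) and (4.18),
$$\langle D_\phi Q^z,\Phi^z\rangle=\tfrac12n^{\beta-s}\|K\|_1+O(n^\beta).$$
Since $s<\kappa\le q/2$, the left side of (4.20) is at least $cn^{\beta-s+q/2}$ for large $n$.

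By (4.18) and (4.19), the first integral on the right has absolute value at most
$$c\mathcal E'm^\beta n^{q/2-a-\kappa}\le c\mathcal E'n^{\beta-s+q/2-a}.$$

The second integral depends on $(f_z,w_z)$ only through the kernel $\int f_z(x)w_z(y)\,d\mu(z)$. This kernel is zonal, and hence the same for both choices. We may therefore evaluate the integral with $(f_z,w_z)=(\Phi^z,Q^z)$. We may also replace $E$ by $E_0=\sigma_{8n}E\sigma_{8n}$, since $\Theta$ maps into $\Pi_{2n}$. Now
$$\|\Theta(\chi Q^z)\|_2\le cn^{\beta-s},\qquad \int\|E_0\Phi^z\|_2^2\,d\mu(z)=\|E_0\sigma_{4n}\|_{HS}^2\le\|E_0\|_{HS}^2.$$
By Lemma 4.7, the second integral is also at most $c\mathcal E'n^{\beta-s+q/2-a}$ in absolute value.

Thus (4.20) implies $\mathcal E'\ge cn^a$, that is, $\mathcal E\ge cn^{a-\gamma}$. This proves (a).

*Step 4: prescribed centers.* Let $r=p\ne2$, $u=\min(p,p')$, and
$$\Lambda=n^{-\beta}\|\Theta\|_{p\to p}=n^{-\beta}\|\Theta\|_{p'\to p'}.$$
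If $\delta>0$, then $\Lambda\sim n^\delta$. The upper bound follows from the Nikolskii inequality between $L^2$ and $L^{u'}$. The lower bound follows by applying $\Theta$ to $\Phi^z$ in $L^u$ and using (4.17). In particular, $m^\beta\sim\Lambda n^\beta$.

If $s=\kappa_p$, take $\psi_n$ from Lemma 4.6(b) instead, with $L\to\infty$ along an infinite $\mathcal N$. The same test function gives $\Lambda\ge cL^{1/u-1/2}\to\infty$. In this case let $m$ be minimal with $m^\beta\ge\Lambda n^\beta$.

In either case, since $\Theta=\Theta\sigma_{4n}$, there is $f\in\Pi_{4n}$ with $\|f\|_p=1$ and $\|\Theta f\|_p\ge c\Lambda n^\beta$. For large $n$, (4.18) gives $\|D_\phi f\|_p\ge cm^\beta$. It also shows that Lemma 4.5 applies with $B=cm^\beta$. As $\|\partial_\gamma f\|_p\le cn^\gamma$, we obtain
$$\mathcal E_N^{\rm pre}(\phi)\ge cn^{-\gamma}\sim\Lambda^{\gamma/\beta}m^{-\gamma},\qquad N\le\epsilon\dim\Pi_m.$$
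This proves (c) and the first assertion of (b).

*Step 5: free centers.* Let $r=p<2$ and $\delta>0$, and fix $z$. For every $\mathcal C$ with at most $\epsilon\dim\Pi_m$ points we have $\|1-\chi\|_2\le\sqrt\epsilon$. Hence (4.17) and (4.18) give
$$\langle D_\phi\Phi^z,\chi Q^z\rangle\ge\tfrac12n^{\beta-s}\big(\|K\|_1-c\sqrt\epsilon\,\|K\|_2\big)-cn^\beta\ge c_1n^{\beta-s+q/2},$$
provided that $\epsilon$ is a sufficiently small constant and $n$ is large. By Step 4, $\|D_\phi(\chi Q^z)\|_{p'}\le cm^\beta$. Therefore (4.15) yields
$$\operatorname{dist}_p(\Phi^z,\mathcal S(\mathcal C))\ge cn^{q/2-\kappa_p}=cn^{q/p'}\ge cn^{-\gamma}\|\partial_\gamma\Phi^z\|_p.$$
The target $\Phi^z$ does not depend on $\mathcal C$, so this completes the proof of (b). $\square$
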